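# UNIQUENESS OF THE CANONICAL DECOMPOSITION OF LARGE TENSORS WITH RANDOM DISCRETE FACTORS IN ALL MODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generic uniqueness theorems for the Canonical Decomposition (CD) exclude a null set, so they do not cover factors from a finite alphabet. We consider large tensors of fixed order $N\geq3$ with dimensions in a bounded ratio, and we let all factor entries be independent. If no value has probability above a sufficiently small constant, which does not depend on the dimensions, then the CD is unique among all complex decompositions, with exponentially high probability, up to any fixed fraction $1-\varepsilon$ of the parameter-count bound. For any fixed bound $p<1$ on these probabilities, the same holds up to a constant fraction. In that smaller range we find the exact asymptotic failure probability for random signs. In the larger range we also determine the codimension of the exceptional null set.

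## 1. INTRODUCTION

A CD writes a tensor $\mathcal T\in\mathbb C^{I_1\times\cdots\times I_N}$ as a shortest sum of outer products:

$$\mathcal T=\sum_{r=1}^R x_r^1\otimes\cdots\otimes x_r^N. \tag{1}$$

We call (1) *unique* if its terms are nonzero and every expression of $\mathcal T$ with at most $R$ outer products consists of the same terms. Throughout,

$$n=\min_k I_k,\qquad \Pi=I_1\cdots I_N,\qquad \sigma=I_1+\cdots+I_N .$$

Counting parameters limits uniqueness to about $\Pi/\sigma$ terms.

De Lathauwer [7, Theorem 2] gave the conditions $R\leq\min(IJ,KL)$ and $R(R-1)\leq I^2(J^2-J)/2$ for generic uniqueness in the format $I\times J\times K\times L$. For equal dimensions they allow about $n^2/\sqrt2$ terms. The accompanying algorithm is analysed in [5, 10]. Geometric methods have since gone much further [2, 3, 4, 14]. With $d=\sigma-N+1$, generic uniqueness holds for $R\leq\Pi/d-d-1$ [18, Theorem 4.8], which is about $n^3/4$ in the example.

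All these theorems hold outside a set of measure zero. They leave open whether that set contains most factors with entries in a given finite alphabet, although such factors are common in communications [6, 17]. For discrete factors, linear independence of outer products is well understood [1, 13], but the uniqueness results obtained from it by unfolding do not go beyond order $n^{N/2}$. Jha, Mazzali and Xu [9] approximately recover the terms of symmetric sums of random sign vectors, for $N=3,4$, up to $n^{N-1}/\mathrm{polylog}\,n$ terms. They search over sign vectors, and their theorem does not exclude decompositions with other real or complex factors.

We prove exact uniqueness when *all* factors are discrete and the competing decompositions are unrestricted. We assume independent entries and large, comparable dimensions. In the format $n\times n\times n\times n$ we reach $(1-\varepsilon)n^3/4$ terms with an alphabet whose size depends only on $\varepsilon$, and $cn^3$ terms with signs. For continuous distributions this range of ranks was known. There, the new information is the exact codimension of the exceptional set.

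Section 2 states the result. Section 3 shows that a nearly generic decomposition almost agrees with any competitor, modulo small subspaces. Section 4 turns this into exact uniqueness, and Section 5 concludes.

We work over $\mathbb C$. For real factors, uniqueness over $\mathbb C$ implies uniqueness over $\mathbb R$.

## 2. THE CD AND DISCRETE FACTORS

A *term* is a tuple of vectors $x=(x^1,\dots,x^N)$. Its outer product is $[x]$, and $[x]_k$ is the outer product with mode $k$ omitted. A family $X=(x_1,\dots,x_R)\in\mathbb C^{\sigma R}$ is *identifiable* if $\sum_r\lambda_r[x_r]$ is unique for all nonzero weights $\lambda_r$. A random family is *$p$-spread* if its $\sigma R$ entries are independent and none takes any single value with probability above $p$. Independent uniform entries from an alphabet of $q$ symbols are $1/q$-spread.

We say that $X$ has an *elementary obstruction* if one of its vectors is zero, or if two of its terms are collinear in at least $N-2$ modes. Then (1) is not unique: in the second case the two terms form a matrix decomposition, which can be shortened or changed.

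Let $\mathcal E$ be the set of families that have no elementary obstruction and yet are not identifiable.

**Theorem 1.** Fix $N\geq3$ and $\kappa\geq1$. Let $n=I_1\leq\dots\leq I_N\leq\kappa n$, and put $\nu=I_1+\dots+I_{N-2}$.

(a) For every $0<\varepsilon<1$ there are $p_0>0$ and $n_0$ with the following property. If $n\geq n_0$ and $R\leq(1-\varepsilon)\Pi/\sigma$, then every $p$-spread family with $0<p\leq p_0$ satisfies

$$\Pr(X\in\mathcal E)\leq p^{3\nu/2}. \tag{2}$$

Moreover, $\mathcal E$ lies in an algebraic set of codimension at least $3\nu/2$.

(b) For every $0<p<1$ there are $c>0$ and $n_0$ such that (2) holds for every $p$-spread family with $n\geq n_0$ and $R\leq c\,\Pi/\sigma$.

The proof occupies Sections 3 and 4.

**Corollary 1.** (i) Under the assumptions of (a) or (b), the probability that (1) is not unique is at most

$$NRp^n+\tbinom N2\tbinom R2p^{\nu-N+2}+p^{3\nu/2}.$$

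(ii) For independent uniform signs and $2\leq R\leq c\,\Pi/\sigma$, with $c$ as in (b) for $p=1/2$, this probability is, as $n\to\infty$,

$$(1+o(1))\binom R2\sum_{\substack{J\subseteq\{1,\dots,N\}\\ |J|=N-2}}\ \prod_{k\in J}2^{1-I_k}.$$

(iii) For the sizes in (a) with $R\geq2$, the families without zero vectors for which (1) is not unique form a set of codimension exactly $\nu-N+2$.

*Proof:* A vector in mode $k$ lies on a given line with probability at most $p^{I_k-1}$, and the line has codimension $I_k-1$. This gives (i) and (iii). The expression in (ii) is the sum of the probabilities of the $O(R^2)$ elementary collinearity events. Given one of these events, any other has probability at most $2^{1-n}$, because it requires a further independent collinearity. Inclusion–exclusion and (2) give the result. ■

For example, (ii) gives $(3+o(1))R(R-1)2^{-n}$ in the format $n\times n\times n$, and $(12+o(1))R(R-1)4^{-n}$ in the format $n\times n\times n\times n$.

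**Remark 1.** The range in (a) is asymptotically optimal, and the range in (b) has the optimal order. Indeed, every nonempty fibre of $X\mapsto\mathcal T$ has dimension at least $\sigma R-\Pi$, while rescaling accounts for only $(N-1)R$ dimensions. So no decomposition is unique over $\mathbb C$ if $R>\Pi/(\sigma-N+1)$.

## 3. A MATCHING THEOREM

This section combines a tangent-space computation with two ideas from additive combinatorics. One is Petridis' proof of Plünnecke's inequality [16], which was carried over to vector spaces in [11]. The other is Kneser's theorem for products of codes [15], used in the form (F2) below. We quote two results.

**(F1)** [18, Theorem 1.1, with Terracini's lemma]. Let $d=g_1+\dots+g_N-N+1$ and $r\leq g_1\cdots g_N/d-d$. Then the tangent spaces at $r$ generic points of the cone of rank-1 tensors in $\mathbb C^{g_1\times\cdots\times g_N}$ form a direct sum.

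**(F2)** [12, Theorem 6]. Call a family of nonzero vectors *connected* if it cannot be divided into two nonempty groups whose spans meet only in $0$. Over any field, a connected family $\{a_i\otimes b_i\}$ satisfies

$$\dim\operatorname{span}\{a_i\otimes b_i\}\geq\dim\operatorname{span}\{a_i\}+\dim\operatorname{span}\{b_i\}-1.$$

A size $(I_1,\dots,I_N;u)$ is *$(\varepsilon,\kappa)$-admissible* if $\max_k I_k\leq\kappa n$ and $1\leq u\leq(1-\varepsilon)\Pi/\sigma$. Then $u\leq(1-\varepsilon)\Pi/I_k$ for every $k$, and $u\leq(\kappa n)^{N-1}$. If the dimensions are lowered by a total of at most $\varepsilon n/2$, the new size is $(\varepsilon/2,2\kappa)$-admissible. From now on $N\geq3$, $0<\varepsilon<1$ and $\kappa\geq1$ are fixed.

We measure how far an array is from being generic as follows. Let $\mathbb K$ be a finitely generated field extension of $\mathbb C$, and let $F$ be an intermediate field. For an array $v$ over $\mathbb K$, let $h(v|F)$ be the transcendence degree of $F(v)$ over $F$. Define the *deficiency*

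$$\operatorname{def}(v|F)=(\text{number of entries of }v)-h(v|F).$$

We omit $F$ when $F=\mathbb C$. If $v$ is the generic point of an irreducible variety, then $\operatorname{def}(v)$ is the codimension of that variety. We have

$$\operatorname{def}(v,w|F)=\operatorname{def}(v|F)+\operatorname{def}(w|F(v)), \tag{3}$$

$$\operatorname{def}(v|F)\leq\operatorname{def}(v|F(w))\leq\operatorname{def}(v|F)+h(w|F). \tag{4}$$

In particular, the deficiencies of disjoint subarrays add up to at most that of the whole. A surjective $F$-linear map does not increase deficiency over $F$. Finally, as $\partial$ runs through the derivations of $\mathbb K$ over $F$, the arrays $\partial v$ form a $\mathbb K$-space of dimension $h(v|F)$.

**Lemma 1.** Consider tuples of $q\geq1$ vectors over $\mathbb K$, of lengths $m_1,\dots,m_q\geq m$.

(i) A subspace that is defined over $F$ and contains $[v]$ has dimension at least $(1-\operatorname{def}(v|F)/m)\,m_1\cdots m_q$.

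(ii) If $D=\operatorname{def}(v_1,\dots,v_u|F)$ and $0<\theta<1$, then

$$\dim\operatorname{span}\{[v_i]\}\geq\min\{(1-\theta)m_1\cdots m_q,\ u-D/(\theta m)\}.$$

*Proof:* (i) Choose a transcendence basis among the entries of $v$, omitting $c_k$ entries in mode $k$. Then $[v]$ has $\prod(m_k-c_k)\geq(1-\sum c_k/m)\prod m_k$ entries that are linearly independent over $F$. A vector in an $r$-dimensional subspace defined over $F$ has at most $r$ such entries.

(ii) Suppose the span has dimension $r\leq(1-\theta)m_1\cdots m_q$. There are $u-r$ indices $i$ for which $[v_i]$ lies in the span of its predecessors. By (i), each has $\operatorname{def}(v_i|F(v_1,\dots,v_{i-1}))\geq\theta m$. Now apply (3). ■

**Lemma 2.** Consider a sequence of families $X=(x_1,\dots,x_u)$ of admissible sizes, with $n\to\infty$ and $\operatorname{def}(X)=o(nu)$. Then $\mathcal T=\sum[x_i]$ satisfies $h(\mathcal T)\geq\sigma u-o(nu)$.

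*Proof:* Let $\rho$ be the rank at $X$ of the Jacobian of $X\mapsto\mathcal T$. Applying derivations gives $h(\mathcal T)\geq\rho-\operatorname{def}(X)$, so it suffices to bound $\rho$.

The locus where the Jacobian has rank at most $\rho$ is a closed cone. It has an irreducible component of codimension at most $\operatorname{def}(X)$, and this component contains $0$. Hence every linear subspace $H\subseteq\mathbb C^{\sigma u}$ contains an irreducible variety $V$, of codimension at most $\operatorname{def}(X)$ in $H$, on which the rank is at most $\rho$. We construct a suitable $H$.

Fix a large integer $g$, and put

$$m=\lfloor n/g\rfloor,\qquad g_k=\lfloor I_k/m\rfloor,\qquad r=\Big\lceil(1-\varepsilon/2)\prod g_k\Big/\sum g_k\Big\rceil .$$

For large $n$ we have $g\leq g_k\leq2\kappa g$. Since $N\geq3$ and $g$ is large, (F1) provides terms $e_1,\dots,e_r$ of format $g_1\times\cdots\times g_N$ with independent tangent spaces. Let $G_{jk}$ be the space obtained from $[e_j]$ by letting its $k$th vector range over a complement of $\mathbb Ce_j^k$. The spaces $G_{jk}$ form a direct sum, and $\dim G_{jk}=g_k-1$.

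We have $u/r\leq(1-\varepsilon/2)(1+1/g)^Nm^{N-1}$. We can therefore divide the $u$ indices into $r$ classes, each of size at most $(1-\varepsilon/4)m^{N-1}$. Embed $\mathbb C^{g_k}\otimes\mathbb C^m$ in $\mathbb C^{I_k}$. Let $H$ consist of the families with $x_i^k=e_j^k\otimes v_i^k$ for $i$ in class $j$, where $v_i^k\in\mathbb C^m$ is arbitrary.

After reordering tensor factors, the image of the Jacobian at such a point contains

$$\bigoplus_{j,k}\ G_{jk}\otimes\mathbb C^m\otimes\operatorname{span}\{[v_i]_k:\ i\text{ in class }j\}.$$

Lemma 1(ii), applied to each class at the generic point of $V$, gives

$$\rho\geq\sum_k(g_k-1)m\Big(u-\frac{4\operatorname{def}(X)}{\varepsilon m}\Big)\geq(1-2/g)\sigma u-o(nu).$$

Since $g$ was arbitrary, the lemma follows. ■

Now consider a relation

$$\sum_{i=1}^u[x_i]=\sum_{j=1}^t[y_j],\qquad t\leq u. \tag{5}$$

Call it *$b$-matched* if there are subspaces $L_1,\dots,L_N$, each of dimension at most $b$, and at least $3u/4$ disjoint pairs $(x_i,y_j)$, such that in each pair $x_i^k$ and $y_j^k$ are linearly dependent modulo $L_k$ for every $k$. This is a Zariski-closed condition, because Grassmannians are projective. If it holds at the generic point of a variety of relations, it holds on the whole variety.

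**Theorem 2.** For every $\eta>0$ there is a $\delta>0$ such that, for large $n$, every relation (5) over $\mathbb K$ of admissible size with $\operatorname{def}(X)\leq\delta nu$ is $(\eta u/n^{N-2})$-matched.

*Proof:* It suffices to take a sequence of relations with $n\to\infty$ and $\operatorname{def}(X)=o(nu)$, and to find $u-o(u)$ pairs and subspaces of dimension $o(u/n^{N-2})$.

Pad the family $Y$ with zero terms so that it has $u$ terms. By Lemma 2, $h(Y)\geq h(\mathcal T)\geq\sigma u-o(nu)$. Thus $\operatorname{def}(Y)=o(nu)$. In particular only $o(u)$ terms were added, and we discard their pairs at the end.

After changing the sign of each $y_j^1$, write the relation as $\sum_{i\in P}[x_i]=0$. Here $P=P_X\sqcup P_Y$ indexes all $2u$ terms. We multiply vectors of $\mathbb K^P$ entrywise, and a product of subspaces means the span of the products. Orthogonality refers to the standard bilinear form. The *rank on $Q\subseteq P$* of a subspace is the dimension of its restriction to $Q$.

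*Step 1: spare rows.* The vectors $x_i^k$, $i\in P$, are the columns of the factor matrix of mode $k$. Put $m=\lfloor\varepsilon n/(2N)\rfloor$, and call the last $m$ rows of each factor matrix *spare*. For a set $J$ of modes, delete the spare rows in those modes. Let $X^\circ,Y^\circ,\mathcal T^\circ$ be what remains, let $X_J$ be the deleted part of $X$, and put $F_J=\mathbb C(X^\circ,Y^\circ)$.

Lemma 2 applies to $X^\circ$, so

$$h(Y^\circ|\mathbb C(X^\circ))\leq h(Y^\circ)-h(\mathcal T^\circ)=o(nu).$$

By (3) and (4),

$$\operatorname{def}(X_J|F_J)=o(nu). \tag{6}$$

Let $\Gamma_k\subseteq\mathbb K^P$ be the row space of the matrix with columns $[x_i]_k$. By Lemma 1(ii), it has rank $u-o(u)$ on $P_X$ and on $P_Y$. The spare rows of mode $k$ lie in $\Gamma_k^\perp$, which is defined over $F_{\{k\}}$. So (6) gives $m\dim\Gamma_k^\perp\geq mu-o(nu)$. Therefore

$$\dim\Gamma_k=u+o(u),\qquad\dim\Gamma_k^\perp=u+o(u). \tag{7}$$

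The ranks on $P_X$ and $P_Y$ also show that restriction of $\Gamma_k^\perp$ to either set has a kernel of dimension $o(u)$.

*Step 2: a small product.* Let $\Omega$ be the space of multilinear forms over $\mathbb K$ in modes $3,\dots,N$. For $f\in\Omega$, write $f^\sharp=(f(x_i))_{i\in P}$. Let $\alpha_1,\dots,\alpha_m$ be the spare rows of mode 1, and let $\Gamma'\subseteq\Gamma_2$ be the row space formed without them. By Lemma 1(ii) and (7), $\dim\Gamma_2/\Gamma'=o(u)$. Hence

$$K=\Big\{(f_1,\dots,f_m)\in\Omega^m:\ \sum_j\alpha_jf_j^\sharp\in\Gamma'\Big\}$$

has codimension $o(u)$.

Let $\partial$ be a derivation over $F_{\{1\}}$. It preserves $\Gamma'$ and $\Gamma_1^\perp$, since both are defined over that field. By (6), the tuples $(\partial\alpha_1,\dots,\partial\alpha_m)$ form a subspace $U\subseteq(\Gamma_1^\perp)^m$ of dimension at least $mu-o(nu)$. Also $\partial(f^\sharp)=(\partial f)^\sharp$, where $\partial$ acts on the coefficients of $f$, and $\alpha_j(\partial f)^\sharp\in\Gamma_2$. Differentiating the condition that defines $K$ therefore gives

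$$\sum_j\xi_jf_j^\sharp\in\Gamma_2\qquad\text{for }(\xi_j)\in U,\ (f_j)\in K. \tag{8}$$

Let $U_j$ consist of the $j$th components of those elements of $U$ whose earlier components vanish. Let $K_j$ consist of the $j$th components of those elements of $K$ whose later components vanish. By (8), $U_jK_j^\sharp\subseteq\Gamma_2$. Moreover, $\sum\dim U_j=\dim U$ and $\sum\dim K_j=\dim K$, so

$$\sum_{j=1}^m\big(\dim\Gamma_1^\perp-\dim U_j+n\operatorname{codim}K_j\big)=o(nu).$$

The summands are nonnegative, so one of them is $o(u)$. For that $j$, put $\mathcal N=U_j$ and $K_*=K_j$. Then

$$\mathcal N\subseteq\Gamma_1^\perp,\qquad\dim\mathcal N=u+o(u),\qquad e:=\operatorname{codim}K_*=o(u/n),\qquad\mathcal NK_*^\sharp\subseteq\Gamma_2 .$$

*Step 3: a space with a large power.* Fix a monomial order and take the reduced echelon basis of $K_*$. Each basis form is its leading monomial plus a combination of the $e$ monomials that are not leading.

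Index the monomials that use only the first $n$ coordinates of each mode by $(\mathbb Z/n)^{N-2}$. The cosets of $\langle(1,\dots,1)\rangle$ divide them into sets of $n$ pairwise coprime monomials. Since $e=o(n^{N-2})$, there are $r$ basis forms $f_1,\dots,f_r$, with $n/2\leq r\leq n$, whose leading monomials are pairwise coprime. Their coefficients generate a field $F'$ of transcendence degree at most $ne=o(u)$. Put

$$\mathcal W=\operatorname{span}\{f_1^\sharp,\dots,f_r^\sharp\},\qquad z_i=(f_1(x_i),\dots,f_r(x_i)).$$

Every fibre of the map $(f_1,\dots,f_r)$ has codimension at least $r$, because its initial ideal contains $r$ pairwise coprime monomials. So $\operatorname{def}(x_i|F(z_i))\geq r$ for every $F\supseteq F'$, and (4) gives

$$h(z_i|F)\geq r-\operatorname{def}(x_i|F).$$

For $i\in P_X$, take $F=F'(x_1,\dots,x_{i-1})$. By (3) and (4), $h(z_i|F)\geq n/4$ for all but $o(u)$ indices. For these indices, $z_i^{\otimes N}$ has at least $\binom{\lceil n/4\rceil}N>u$ entries that are linearly independent over $F$. So it is not in the span of its predecessors. The same argument applies to $P_Y$.

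Thus $\mathcal W^N$ has rank $u-o(u)$ on each of $P_X$ and $P_Y$. The support $P_0$ of $\mathcal W$ consequently misses only $o(u)$ indices. Replace $\mathcal N$ by its subspace of vectors supported in $P_0$. This lowers its dimension by $o(u)$.

*Step 4: Petridis' argument.* Every power of $\mathcal W$ is spanned by vectors with no zero in $P_0$, and multiplication by such a vector is injective on $\mathbb K^{P_0}$. Since $\mathcal{NW}\subseteq\Gamma_2$, the number $\beta=\dim\mathcal{NW}-\dim\mathcal N$ is nonnegative and $o(u)$. Choose positive $\tau\to0$ with $\beta/\tau=o(u)$. Let $\mathcal N'$ minimize

$$\phi(\mathcal S)=\dim\mathcal{SW}-(1+\tau)\dim\mathcal S$$

over the subspaces $\mathcal S\subseteq\mathcal N$. Then

$$-\tau\dim\mathcal N'\leq\phi(\mathcal N')\leq\beta-\tau\dim\mathcal N,$$

so $\dim\mathcal N'=u+o(u)$.

Let $\mathcal V$ be a power of $\mathcal W$, spanned by vectors $v_1,v_2,\dots$ with no zero in $P_0$. Put

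$$H_j=v_1\mathcal N'+\dots+v_j\mathcal N',\qquad\mathcal S_j=\{\xi\in\mathcal N':v_j\xi\in H_{j-1}\},$$

with $H_0=0$. We have $v_j\mathcal S_j\mathcal W\subseteq H_{j-1}\mathcal W$ and $\phi(\mathcal N')\leq\phi(\mathcal S_j)$. Hence

$$\begin{aligned}\dim H_j\mathcal W-\dim H_{j-1}\mathcal W&\leq\dim\mathcal N'\mathcal W-\dim\mathcal S_j\mathcal W\\&\leq(1+\tau)(\dim\mathcal N'-\dim\mathcal S_j)\\&=(1+\tau)(\dim H_j-\dim H_{j-1}).\end{aligned}$$

Summing gives $\dim\mathcal N'\mathcal{VW}\leq(1+\tau)\dim\mathcal N'\mathcal V$. It follows that $\mathcal G=\mathcal N'\mathcal W^N$ satisfies

$$\dim\mathcal G\leq(1+\tau)^{N-1}\dim\Gamma_2=u+o(u). \tag{9}$$

*Step 5: the pairs.* By the end of Step 1, $\mathcal N'$ has rank $u-o(u)$ on $P_X$ and on $P_Y$. So its support $P_1\subseteq P_0$ misses only $o(u)$ indices.

On $P_1$, the space $\mathcal G$ is the row space of the column-wise Kronecker product of generator matrices of $\mathcal N'$ and $\mathcal W^N$. Divide these nonzero columns into connected components. Then $\mathcal G$ is the direct sum of its restrictions to the components. Summing (F2) over them gives

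$$\dim\mathcal G\geq2u-o(u)-(\text{number of components}).$$

By (9), there are $u+o(u)$ components, and $\mathcal G$ has rank 1 on all but $o(u)$ of them.

Fix $w\in\mathcal W$ with no zero in $P_0$. Since $\mathcal G\supseteq w^N\mathcal N'$, restriction of $\mathcal G$ to $P_X$ or to $P_Y$ has a kernel of dimension $o(u)$. Thus all but $o(u)$ components meet both $P_X$ and $P_Y$. As $|P|=2u$, we obtain $u-o(u)$ components of rank 1 that are pairs $Q=\{i,i'\}$, with $i\in P_X$ and $i'\in P_Y$.

The restriction of $\mathcal N'$ to such a pair is spanned by one vector $v_Q$, both of whose entries are nonzero. Let $\mathcal N''$ consist of the elements of $\mathcal N'$ supported on the union of the pairs. It has dimension $u-o(u)$ and lies in $\bigoplus_Q\mathbb Kv_Q$. We claim that, for $k'=1$ and for $k'=2$, there are scalars $\lambda_Q$ with

$$\dim\operatorname{span}\{[x_i]_{k'}+\lambda_Q[x_{i'}]_{k'}:\ Q=\{i,i'\}\}=o(u). \tag{10}$$

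For $k'=1$, take $(1,\lambda_Q)$ proportional to $v_Q$. The inclusion $\mathcal N''\subseteq\Gamma_1^\perp$ then gives $u-o(u)$ independent linear relations among the tensors in (10).

For $k'=2$, take $(1,\lambda_Q)$ orthogonal to $wv_Q$. The dimension in (10) is the rank of the map $\xi\mapsto(\xi_i+\lambda_Q\xi_{i'})_Q$ on $\Gamma_2$. This map vanishes on $w\mathcal N''$, which has codimension $o(u)$ in $\Gamma_2$.

*Step 6: the subspaces.* Fix a mode $k$. Choose $k'\in\{1,2\}$ different from $k$, and let $J$ be the remaining $N-2$ modes. In the tensors of (10), keep only the spare coordinates in the modes of $J$. This gives tensors

$$x_i^k\otimes\zeta_i+\lambda_Q\,x_{i'}^k\otimes\zeta_{i'}\in\mathbb K^{I_k}\otimes Z,\qquad Z=(\mathbb K^m)^{\otimes(N-2)}, \tag{11}$$

where $\zeta_i$ is the outer product of the spare parts of $x_i$ in those modes. Their span $\Lambda$ has a basis of $o(u)$ tensors (11), each described by $O(n)$ scalars. So $\Lambda$ is defined over an extension $F$ of $F_J$ of transcendence degree $o(nu)$.

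By (6) and (4), $\operatorname{def}(X_J|F)=o(nu)$. By Lemma 1(i), all but $o(u)$ pairs therefore have the following property: every subspace defined over $F$ that contains $\zeta_i$ has dimension at least $\frac12\dim Z$.

Among the subspaces of $\mathbb K^{I_k}$ defined over $F$, let $L_k$ maximize

$$\psi(L)=\dim\big(\Lambda\cap(L\otimes Z)\big)-\tfrac15\dim Z\dim L .$$

Since $\psi(L_k)\geq0$, we have $\dim L_k\leq5\dim\Lambda/\dim Z=o(u/n^{N-2})$.

Take a pair with the stated property, and suppose that $x_i^k\notin L_k+\mathbb Kx_{i'}^k$. The vectors $x_i^k$ and $x_{i'}^k$ have entries in $F$. So some functional $\chi$ defined over $F$ vanishes on $L_k+\mathbb Kx_{i'}^k$ and has $\chi(x_i^k)=1$. Put $L^+=L_k+\mathbb Kx_i^k+\mathbb Kx_{i'}^k$.

The image of $\Lambda\cap(L^+\otimes Z)$ under $\chi\otimes\mathrm{id}$ is defined over $F$ and contains $\zeta_i$, by (11). The kernel contains $\Lambda\cap(L_k\otimes Z)$. Hence

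$$\psi(L^+)\geq\psi(L_k)+\big(\tfrac12-\tfrac25\big)\dim Z,$$

which is a contradiction. So $x_i^k$ and $x_{i'}^k$ are dependent modulo $L_k$. Doing this for every $k$ leaves $u-o(u)$ pairs. ■

## 4. THE UNIQUENESS PROBLEM

A variety of high codimension can still contain a whole finite grid, so we must also control degrees. For $E\subseteq\mathbb C^d$ and $0<p<1$, define

$$\omega_p(E)=\inf\sum_j\deg(V_j)\,p^{\operatorname{codim}V_j},$$

where the infimum is over finite covers of $E$ by irreducible varieties. This quantity is subadditive. If $\omega_p(E)\leq p^w$, then the Zariski closure of $E$ has codimension at least $w$. The next lemma combines the Schwartz–Zippel argument with the standard degree inequalities, for which see [8].

**Lemma 3.** (i) A $p$-spread point lies in $E$ with probability at most $\omega_p(E)$.

(ii) Let an algebraic subset of $\mathbb C^d\times\mathbb C^{d'}$ be defined by polynomials of degree at most $\Delta$. Let $Z_j$ be some of its irreducible components, and let $V_j$ be the closures of their projections to $\mathbb C^d$. Suppose that $\operatorname{codim}V_j\geq\max(w,\theta\operatorname{codim}Z_j)$ for all $j$, where $\theta>0$. If $\Delta^{1/\theta}p\leq1$, then $\omega_p(\bigcup V_j)\leq(\Delta^{1/\theta}p)^w$.

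*Proof:* (i) We show by induction on $d$ that an irreducible variety $V$ of codimension $c$ has probability at most $\deg(V)p^c$. If the first coordinate is constant on $V$, it contributes a factor $p$, and $V$ has codimension $c-1$ in the other coordinates. Otherwise, condition on the first coordinate. The components of the resulting slice have codimension $c$ in $\mathbb C^{d-1}$ and total degree at most $\deg V$.

(ii) Impose the equations one at a time. Each component either stays, or is replaced by components of codimension one higher whose total degree is at most $\Delta$ times its own. Hence $\sum_j\deg(Z_j)\Delta^{-\operatorname{codim}Z_j}\leq1$. Projection does not increase degree, so

$$\deg(V_j)p^{\operatorname{codim}V_j}\leq\deg(Z_j)\Delta^{-\operatorname{codim}Z_j}(\Delta^{1/\theta}p)^w .$$

Sum over $j$. ■

Fix $M\geq1$ and an admissible size $(I_1,\dots,I_N;R)$ with $n$ large. For subspaces $\mathbf L=(L_1,\dots,L_N)$, write $|\mathbf L|=\sum\dim L_k$. A bar denotes reduction modulo these subspaces.

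Apply Theorem 2 with the constants $\varepsilon/2$, $2\kappa$ and $\eta/2^N$. For each $\eta>0$ we obtain $\delta_\eta>0$ with the following property for large $n$. In any quotient with $|\mathbf L|\leq\varepsilon n/2$, a relation (5) with $u\leq R$ and $\operatorname{def}(X)\leq\delta_\eta nu$ is $(\eta u/n^{N-2})$-matched.

Define, in this order,

$$\gamma_1=\frac{\varepsilon}{4N\kappa},\quad u_1=\frac{80(N\kappa+M)}{\varepsilon^2},\quad u_0=8Nu_1+\frac{4(\kappa+M)}{\delta_1},\quad\gamma=\frac{\gamma_1}{4u_0},\quad\eta=\frac{\gamma}{4N\kappa^{N-1}} .$$

Put $b(u)=u/n^{N-2}$ for $u\leq n^{3/2}$, and $b(u)=\eta u/n^{N-2}$ otherwise. We exclude two sets of families $X\in\mathbb C^{\sigma R}$.

- $X\in E_1$ if, for some $\mathbf L$ with $|\mathbf L|\leq\gamma n$ and some set $S$ of $u\geq u_0(|\mathbf L|+1)$ indices, the quotient admits a relation
$$\sum_{i\in S}\lambda_i[\bar x_i]=\sum_{j=1}^t[y_j],\qquad t\leq u,\quad\lambda_i\neq0,$$
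that is not $b(u)$-matched.

- $X\in E_2$ if, for some mode $k$, some $\mathbf L$ and $t\geq0$ with $|\mathbf L|+t\leq\gamma_1n$, and some set $S$ of $u\geq u_1(|\mathbf L|+t+1)$ indices, a combination $\sum_{i\in S}\lambda_i[\bar x_i]_k$ with all $\lambda_i\neq0$ is a sum of $t$ outer products.

**Lemma 4.** There is a $p_0>0$, depending only on $N,\varepsilon,\kappa,M$, such that for large $n$ and all $0<p\leq p_0$ we have $\omega_p(E_1\cup E_2)\leq p^{Mn}$.

*Proof:* Write $\ell=|\mathbf L|$. After a permutation of coordinates, each quotient map can be written as $(\mathbf I\ \ \mathbf\Theta_k)$. This requires at most $\sigma^\ell$ charts, each with at most $\kappa n\ell$ parameters.

Fix the chart, $S$, $t$ and, for $E_2$, the mode $k$. The relation becomes a system of degree at most $2N+1$ in $X$ and auxiliary variables. These variables are the $\mathbf\Theta_k$, the $\lambda_i$ and the vectors on the right-hand side. Let $Z_0$ be an irreducible component that contains a witness to membership in $E_1$ or $E_2$. Let $V$ be the closure of its projection to the $X$-space. We work at the generic point of $Z_0$, where all $\lambda_i\neq0$.

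*The set $E_1$.* The generic relation is not $b(u)$-matched, because being matched is a closed condition. Let $\delta=\delta_1$ if $u\leq n^{3/2}$, and $\delta=\delta_\eta$ otherwise. After absorbing the weights into mode 1, the family $(\bar x_i)_{i\in S}$ must have deficiency above $\delta nu$. It is a surjective linear image of $X$ over the field generated by the weights and the $\mathbf\Theta_k$. By (4),

$$\operatorname{codim}V\geq\delta nu-u-\kappa n\ell\geq w:=\delta nu/2 .$$

Here we used $\ell\leq u/u_0$ if $u\leq n^{3/2}$, and $n\ell=o(nu)$ otherwise. Only $O(nu)$ variables occur in the system, so $\operatorname{codim}Z_0=O(w)$.

*The set $E_2$.* Let $F$ be the field generated by the auxiliary variables. Their number is $d'\leq u+N\kappa n(\ell+t)$. Put $D=\operatorname{def}(X|F)$ and $c=\operatorname{codim}Z_0$, so that $D\leq c$.

Choose a mode $k'\neq k$. Let $r$ be the dimension spanned by the outer products of the $\bar x_i$, $i\in S$, over the modes other than $k$ and $k'$. Given $F$ and those modes, the relation imposes $(I_{k'}-\dim L_{k'})r$ independent affine equations on the vectors $\bar x_i^{k'}$. Thus $D\geq(I_{k'}-\dim L_{k'})r$. Bound $r$ by Lemma 1(ii), with $\theta=\varepsilon/4$ and $m=n/2$. This gives

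$$D\geq(1-\varepsilon/2)\Pi/I_k\qquad\text{or}\qquad D\geq\frac n2\Big(u-\frac{8D}{\varepsilon n}\Big).$$

In the first case, since $n^2\leq\Pi/I_k$,

$$d'\leq(1-\varepsilon)\Pi/I_k+\varepsilon n^2/4\leq(1-3\varepsilon/4)\Pi/I_k\leq(1-\varepsilon/4)c .$$

In the second case $c\geq D\geq\varepsilon nu/10$, and $d'\leq u+N\kappa nu/u_1\leq c/2$. So in both cases

$$\operatorname{codim}V\geq c-d'\geq\varepsilon c/4\geq w:=\frac{\varepsilon^2}{40}\min(n^{N-1},nu).$$

*Summation.* For both sets, the choice of $u_0$ and $u_1$ gives $w\geq2Mn$ when $n$ is large. Lemma 3(ii) bounds the contribution of each system by $(Cp)^w$, where $C$ is a constant and $p\leq1/C$.

For a given $u$, the number of systems is at most $C^w$ after increasing $C$. This is because $\ell\leq\min(u,n)$, $\binom Ru\leq\min(R^u,2^R)$ and $R=O(n^{N-1})$. For small $p$, the total is therefore at most $2R(C^2p)^{2Mn}\leq p^{Mn}$. ■

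The next theorem shows that, outside these two sets, identifiability is decided by subfamilies of bounded size. It allows a preliminary linear compression, which we need for small alphabets.

**Theorem 3.** There is a constant $s_0=s_0(N,\varepsilon,\kappa,M)$ such that the following holds for large $n$. Let $\hat X$ be a family of $R$ terms of any format. Suppose that $N$ linear maps, one for each mode, take $\hat X$ to a family $X\notin E_1\cup E_2$ of the admissible size fixed above. If all subfamilies of $\hat X$ with at most $s_0$ terms are identifiable, then so is $\hat X$.

*Proof:* Suppose that a weighted sum of $\hat X$ has a second decomposition with at most $R$ terms. Whenever a term of that decomposition is a multiple of some $[\hat x_i]$, absorb it into one such weight. Each absorbed term cancels at most one weight. We are left with

$$\sum_{i\in S_0}\lambda_i[\hat x_i]=\sum_{j=1}^{t_0}[\hat y_j],\qquad t_0\leq s:=|S_0|,\quad\lambda_i\neq0, \tag{12}$$

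where no $[\hat y_j]$ is a multiple of any $[\hat x_i]$. The two decompositions differ, so $s\geq1$. The subfamily $S_0$ is not identifiable. It therefore suffices to bound $s$ by a constant.

Given $\mathbf L$, apply the linear maps to (12) and reduce modulo $\mathbf L$. Discard the terms on the right that become zero, and absorb those that become multiples of some $[\bar x_i]$, $i\in S_0$. This leaves $t$ terms on the right and a set $S\subseteq S_0$ of $u$ nonzero weights on the left. Again $t\leq u$.

*Enlarging the subspaces.* Start with $\mathbf L=0$, and repeat the following step as long as $u\geq u_0(|\mathbf L|+1)$. Since $X\notin E_1$, the reduced relation is $b(u)$-matched. In particular $u\leq2t$. Enlarge $\mathbf L$ to $\mathbf L'$ by the subspaces of this matching, so that $|\mathbf L'|\leq|\mathbf L|+Nb(u)$.

We show by induction that each step lowers $t$ by at least $u/2$, and that

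$$|\mathbf L'|\leq\min(\gamma n,\ 2Ns/n). \tag{13}$$

This also justifies the use of $E_1$ at the next step.

By the decrease in the earlier steps and by $u\leq2t$, the values of $u$ up to and including the present step add up to at most $2t_0\leq2s$. In the same way, the values from the first step with $u\leq n^{3/2}$ onwards add up to at most $2n^{3/2}$. Hence $|\mathbf L'|\leq2Ns/n$, and

$$|\mathbf L'|\leq2N\eta s/n^{N-2}+2N\sqrt n\leq\gamma n .$$

This proves (13).

Since $X\notin E_2$, the case $t=0$ of that definition shows that fewer than $u_1(|\mathbf L'|+1)$ of the vectors $x_i^k$ lie in $L_k'$, for each $k$. So the number of terms $[x_i]$ that vanish modulo $\mathbf L'$ is at most

$$Nu_1(|\mathbf L|+1+Nu/n)\leq u/4 .$$

At least $u/2$ matched pairs therefore have an $x$-term that is nonzero modulo $\mathbf L'$. In each of them, the $y$-term becomes a multiple of the $x$-term. Terms that could be discarded or absorbed before still can. So $t$ drops by at least $u/2$, which completes the induction.

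The process stops. At that point $\ell=|\mathbf L|$ satisfies the bounds in (13), and $u<u_0(\ell+1)$.

*Returning to the original spaces.* For each $i\in S_0\setminus S$, choose one term $\hat y_{j(i)}$ that was absorbed into the $i$th weight. Its image is a nonzero multiple of $[\bar x_i]$, so the two terms have nonzero proportional images in every mode. The indices $j(i)$ are distinct. At most $t_0-(s-u)\leq u$ terms $\hat y_j$ are not chosen.

Fix a mode $k$, and reduce (12) in all the other modes only. For suitable scalars $c_{ik}\neq0$, the tensor

$$\sum_{i\in S_0\setminus S}\big(\lambda_i\hat x_i^k-c_{ik}\hat y_{j(i)}^k\big)\otimes[\bar x_i]_k$$

is a sum of at most $2u$ outer products. Contract mode $k$ with a functional that is nonzero on every nonzero bracket. We have $\ell+2u\leq\gamma_1n$ and $X\notin E_2$. Hence fewer than $u_1(\ell+2u+1)$ brackets are nonzero.

On the other hand, each $i\in S_0\setminus S$ has a nonzero bracket in some mode. Otherwise $[\hat y_{j(i)}]$ would be a multiple of $[\hat x_i]$. With $C=u_0+Nu_1(2u_0+1)$, we obtain

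$$s\leq u+Nu_1(\ell+2u+1)\leq C(\ell+1)\leq C(2Ns/n+1).$$

For $n\geq4NC$, this gives $s\leq s_0:=2C$. ■

For the bounded subfamilies we use the criterion of Lovitz and Petrov [12, Theorem 2]. For $s$ of the terms, let $d_k$ be the dimension spanned by their mode-$k$ vectors. The criterion says that a sum of nonzero outer products is unique if $2s\leq\sum_k(d_k-1)+1$ for every subfamily of $s\geq2$ terms.

*Proof of Theorem 1:* Let $E_3$ be the set of families with no elementary obstruction that contain a non-identifiable subfamily of at most $s_0$ terms. Such a family has a subfamily of $s\leq s_0$ terms that violates the criterion. The numbers $e_k=s-d_k$ then satisfy

$$0\leq e_k\leq s-1,\qquad\sum_ke_k\geq(N-2)(s-1).$$

For $s=2$ this would be an elementary obstruction, so $s\geq3$. For large $n$ it follows that

$$\sum_ke_k(I_k-s)\geq(s-1)\big(\nu-(N-2)s\big)\geq2\nu-2Ns_0 .$$

The $I_k\times s$ matrices of rank at most $s-e_k$ have codimension at least $e_k(I_k-s)$. A $p$-spread matrix is of this kind with probability at most $2^sp^{e_k(I_k-s)}$. Indeed, $e_k$ of its columns must lie in the span of their predecessors, and in such a span at most $s$ coordinates determine all the others.

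There are $n^{O(1)}$ choices of the subfamily and of the $e_k$. So $E_3$ has codimension at least $2\nu-2Ns_0$, and

$$\Pr(E_3)\leq n^{O(1)}p^{2\nu-2Ns_0}\leq\tfrac12p^{3\nu/2} \tag{14}$$

for large $n$, uniformly for $p$ bounded away from 1.

(a) Take $M=2N\kappa$, so that $Mn\geq2\nu$. Theorem 3, with the identity maps, gives $\mathcal E\subseteq E_1\cup E_2\cup E_3$. By Lemmas 3 and 4, the set $E_1\cup E_2$ has probability at most $p^{2\nu}$ and codimension at least $2\nu$. Together with the bounds for $E_3$, this proves (a).

(b) We first compress the factors to make their values less concentrated. For a random variable $U$ with an independent copy $U'$, put $\operatorname{col}(U)=\Pr(U=U')$. If $U$ and $V$ are independent, then

$$\operatorname{col}(U+aV)=\operatorname{col}(U)\operatorname{col}(V)$$

for all but countably many $a$. The exceptions are the atoms of $-(U-U')/(V-V')$ on the event $V\neq V'$. An entry of a $p$-spread family has $\operatorname{col}\leq p$. So a suitable linear combination of $g$ entries has $\operatorname{col}\leq p^g$, and takes no value with probability above $p^{g/2}$. The same coefficients can be used for any finite number of such groups of entries.

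Let $p_0$ be the constant of Lemma 4 for equal dimensions, $\varepsilon=1/2$ and $M=8N\kappa$. Choose $g$ with $p^{g/2}\leq p_0$, and put $n'=\lfloor n/g\rfloor$. In every mode, take $n'$ disjoint blocks of $g$ rows and replace each block by one such combination. The result is a $p^{g/2}$-spread family of format $n'\times\cdots\times n'$.

Its size is admissible if $R\leq(n')^{N-1}/(2N)$. This holds for $R\leq c\,\Pi/\sigma$, with $c$ depending only on $N,\kappa,p$. The compressed family lies in $E_1\cup E_2$ with probability at most $p^{gMn'/2}\leq p^{2\nu}$. Otherwise, by Theorem 3, the original family can belong to $\mathcal E$ only if it belongs to $E_3$. Now (14) gives (2). ■

**Remark 2.** We have not computed $p_0$, $c$ or $n_0$. We do not prove that random signs reach the fraction $1-\varepsilon$, because the compression in (b) loses a constant factor. The probability bounds need independent entries, so they do not apply to the cumulant tensor of [7], whose factor matrices share entries. The proof does not provide an efficient algorithm.

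## 5. CONCLUSION

For large tensors of any fixed order $N\geq3$ with comparable dimensions, the genericity assumption in the uniqueness theorem for the CD can be replaced by independent sampling from a finite alphabet in every mode. A sufficiently large fixed alphabet allows any fixed fraction below one of the parameter-count bound, and two symbols allow a constant fraction. In these ranges, apart from a set of probability at most $p^{3\nu/2}$, uniqueness fails only when a vector is zero or two terms are collinear in all but at most two modes.
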